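# The Cost of Choosing the Rejected List Online in Bin Packing with Rejection

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *bin packing with rejection*, each item is either packed into a unit bin or rejected at a given cost, and we minimize the number of bins plus the total rejection cost. The approximation scheme of Bein, Correa and Han first chooses the rejected list and then packs the other items. In this paper, we determine how much is lost if the first step is done online, while the packing is still done optimally at the end. We first show that the best asymptotic ratio of deterministic algorithms is exactly $(1+\sqrt3)/2$. For randomized algorithms, against an oblivious adversary, it lies between $1.225$ and $1.26$. If $k$ earlier decisions may be revised per arrival, the best asymptotic ratio tends to $(1+\sqrt2)/2$ as $k$ grows. Then we show that, without revisions, the best absolute ratio is $(3+\sqrt5)/2$ for deterministic and $2.310\ldots$ for randomized algorithms. These two values also hold when the packing is online, which closes a gap left by Dósa and He. Finally, we show that no finite set of bin sizes admits an online approximation scheme.

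## 1 Introduction

Bin packing with rejection was introduced by Dósa and He [6], and Epstein [8] found an asymptotic polynomial time approximation scheme (APTAS) for it. The faster scheme of Bein, Correa and Han [4] separates the two decisions in the problem. It chooses the rejected items first, and hands the others to a classical bin packing algorithm. Later, Epstein and Levin [9] obtained an asymptotic fully polynomial scheme, and Rothvoß [16] obtained additive error $O(\log^2 OPT)$. A constant additive error is now known to be NP-hard to achieve [5, 15]. This hardness already holds without rejection, so it does not tell us what is difficult about choosing the rejected list.

We ask whether the first step of [4] can be done in one pass, without seeing the whole list. This is the situation of a shipper who must answer each order at once but loads the trucks in the evening. Elmachtoub and Levi [7] study such *online selection problems* in a general setting. We are not aware of earlier bounds specific to bin packing in this model.

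When the packing is online too, the asymptotic ratio is at most $1.61562$ [8] and, for deterministic algorithms, at least $1.54278$ [1]. That lower bound uses no rejection either, and it disappears if the packing may wait. For the absolute ratio with online packing, Dósa and He [6] proved an upper bound of $2.618\ldots$ and a deterministic lower bound of $2.343$.

Formally, a list $L$ consists of items with sizes $s_i\in(0,1]$ and rejection costs $r_i\ge0$. Let $p(L)$ be its total rejection cost, $\mathrm{bin}(L)$ the least number of bins that hold it, and $OPT(L)$ the optimal cost with rejection. Note that $OPT(L)\ge\sum_i\min\{s_i,r_i\}$. A *selection algorithm* $A$ receives the items one by one and puts each, for good, into the packed list $L_p$ or the rejected list $L_r$. Its cost is

$$A(L)=\mathrm{bin}(L_p)+p(L_r).$$

An algorithm *with $k$ revisions* may also move up to $k$ earlier items between the two lists after each arrival. No algorithm knows when the input ends, and there is no limit on running time.

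The *asymptotic ratio* of $A$ is the infimum of all $\rho$ such that $A(L)\le\rho\,OPT(L)+C$ for some constant $C$ and all $L$. For the *absolute ratio* we require $C=0$. For a randomized algorithm, $A(L)$ is the expected cost on a list fixed in advance. The *best* ratio of a class of algorithms is the infimum over the class.

**Our contribution.** We obtain the following best ratios, where $\Omega=0.567\ldots$ is the solution of $\Omega e^\Omega=1$.

| | deterministic | randomized |
|---|---|---|
| asymptotic | $(1+\sqrt3)/2\approx1.366$ | between $1.225$ and $1.26$ |
| asymptotic, $k\to\infty$ revisions | $(1+\sqrt2)/2\approx1.207$ | $(1+\sqrt2)/2$ |
| absolute | $(3+\sqrt5)/2\approx2.618$ | $1/(1-\Omega)\approx2.310$ |

Thus the scheme of [4] has no online version, even with optimal packing, randomization and any fixed number of revisions. The last row is attained by algorithms that also pack online. In particular, the absolute ratio achieved by Dósa and He is optimal. For every finite set of bin sizes, we prove a lower bound greater than 1 and show that the upper bounds of the first row still hold.

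The proof of the first entry has three parts: i) An adversary makes all accepted items slightly larger than all rejected ones, which gives the lower bound. ii) To match it, we accept a prescribed fraction of each class of similar items. iii) We distribute the resulting cost among the items using dual prices, in a way that tolerates a jump of the price inside a class, and bound the total in each optimal bin.

## 2 A tight bound for deterministic selection

Let $\rho_0=(1+\sqrt3)/2$, so that $\rho_0-1=1/(2\rho_0)$. The lower bound uses the technique of adaptive item sizes [1, 3].

**Lemma 1.** *Every deterministic selection algorithm has asymptotic ratio at least $\rho_0$.*

*Proof.* We present $N$ items of rejection cost $r=\rho_0-1$. We maintain an interval, initially $(1/3,1/2)$, whose midpoint is the size of the next item. If the item is rejected we keep the upper half of the interval, and otherwise the lower half. Let $\theta$ be the final midpoint and $m$ the number of accepted items. All accepted items are larger than $\theta$, and all rejected items are smaller.

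Now we present $N-m$ items of size $1-\theta$ and rejection cost 1. Each of them is either rejected or alone in its bin, and a bin holds at most two of the first items. Hence

$$A(L)\ge \frac m2+(N-m)(1+r)=\rho_0\,(mr+N-m).$$

Offline, we pack each of the later items together with an item that the algorithm rejected, and reject the other $m$ items. So $OPT(L)\le mr+N-m\le A(L)/\rho_0$. Since $A(L)\ge N/2$, no additive constant makes up for a smaller ratio. $\square$

Call $c(s)=1/\lfloor1/s\rfloor$ the *cap* of the size $s$. It is the cost per item of packing many items of that size. We have $s\le c(s)\le2s$, and for every integer $j\ge1$,

$$s\le 1/j\quad\Longrightarrow\quad c(s)\le\min\{1/j,\ (1+1/j)s\}.\tag{1}$$

Rejection thresholds based on caps appear in [8], and Lemma 1 suggests rejecting exactly the items with $r_i<c(s_i)/\rho_0$. This rule fails. Take equally many items of sizes just above $1/7$, $1/3$ and $1/2$. Give the first two kinds rejection costs just below their thresholds, and the third kind cost 1. The ratio approaches $1+2/(3\rho_0)>1.48$. We therefore accept some of the items below the threshold.

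### 2.1 Prices and acceptance rates

Throughout, $\delta\le1/4$ is the reciprocal of an integer.

**Definition 1.** A *price function* is a non-decreasing function $w:(0,1]\to[0,1]$ whose sum is at most 1 over every finite multiset of sizes that fits in a bin. We write $w(L)$ for the total price of a list $L$.

These are the monotone dual feasible functions, see [10]. Clearly $w(s)\le c(s)$. The next lemma is a standard consequence of linear grouping [12].

**Lemma 2.** *Every list $L$ has a price function $w$ with $\mathrm{bin}(L)\le(1+2\delta)w(L)+O(\delta^{-2})$.*

*Proof.* Let $LP$ be the value of the configuration linear program of $L$, where a configuration may repeat sizes. It is at least the total size. Take an optimal dual solution, and let $w(s)$ be the largest dual value of a size at most $s$, or 0 if there is none. Then $w$ is a price function and $w(L)\ge LP$.

There are $m\le LP/\delta$ items larger than $\delta$. Split them, in non-increasing order of size, into groups of $\lceil\delta^2m\rceil$ items (the last may have fewer). Put the items of the first group into separate bins, and round every other size up to the largest in its group. The rounded list has at most $\delta^{-2}$ sizes, and its linear program has value at most $LP$. Rounding up a basic solution, we pack all $m$ items into $(1+\delta)LP+\delta^{-2}+1$ bins.

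Add the remaining items by First Fit. If this opens a bin, then all bins but one are filled to at least $1-\delta$, so there are at most $LP/(1-\delta)+1$ bins. $\square$

For a target ratio $\rho>1$, put $\kappa=\kappa(\rho)=(\sqrt\rho-\sqrt{\rho-1})^2$. For $0\le t<1$ and $u=1-t$ we have

$$\frac{t(1-\rho t)}{1-t}=2\rho-1-\rho u-\frac{\rho-1}{u}\le\kappa,\tag{2}$$

with equality for $u=\sqrt{(\rho-1)/\rho}$. The *acceptance rate* for cap $c$ and rejection cost $r$ is

$$\alpha(c,r)=\frac{(\rho-1)r}{c-r}\ \text{ if } r<c/\rho,\qquad \alpha(c,r)=1\ \text{ otherwise.}$$

**Lemma 3.** *For $\alpha=\alpha(c,r)$ and $0\le x\le c$,*

$$\alpha x+(1-\alpha)r\le\min\{\rho r,\ (1-\kappa)x+\kappa c\}.$$

*Proof.* The left side is affine and non-decreasing in $x$. At $x=c$ it equals $\min\{\rho r,c\}$. At $x=0$ it is either 0 or $r(c-\rho r)/(c-r)$, and this is at most $\kappa c$ by (2). $\square$

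### 2.2 Choosing the rejected list

In the rest of this section $\rho=\rho_0$ and $\lambda=1/(1+\rho)$. Thus $1/\rho=0.7320\ldots$, $\lambda=0.4226\ldots$, and $\kappa=\sqrt3-\sqrt2<\lambda$.

**Our algorithm.**

1. Reject the new item if its rejection cost is 0. Otherwise round its size, cap and rejection cost up to integer powers $\hat s,\hat c,\hat r$ of $1+\delta$. Items with the same triple form a *class*.
2. If $\hat r\ge\hat c/\rho$, accept the item.
3. Otherwise let $a=\min\{\alpha(\hat c,\hat r),\lambda\}$. Accept the $n$-th item of the class if and only if $\lfloor an\rfloor>\lfloor a(n-1)\rfloor$.

Items of cost 0 affect neither the algorithm's cost nor the optimum, so we ignore them.

**Lemma 4.** *Let $w$ be a price function, and let $x_i$ be the highest price of an item in the class of item $i$. There are charges $g_i$ such that $w(L_p)+p(L_r)\le\sum_i g_i+O(\delta^{-3})$ and*

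$$g_i\le\rho\hat r_i,\qquad g_i\le\max\{w(s_i),\hat c_i/\rho\},\qquad g_i\le(1-\lambda)x_i+\lambda\hat c_i.$$

*Proof.* Fix a class of $n$ items, and write $c,r,x$ for its values $\hat c_i,\hat r_i,x_i$. Then $x\le c$. If step 2 applies, the charges $g_i=w(s_i)$ cover the cost and satisfy all three bounds. Otherwise exactly $\lfloor an\rfloor$ items are accepted, and

$$ac+(1-a)r\le\rho r<c,\qquad (1-a)r\le\lambda c.\tag{3}$$

The first inequality follows from $a\le\alpha$ and Lemma 3. The last follows from Lemma 3 if $a=\alpha$, and from $(1-\lambda)/\rho=\lambda$ if $a=\lambda$. We distinguish two cases.

(i) $x\le c/\rho$. Charge every item $ax+(1-a)r$. The class costs at most $anx+((1-a)n+1)r$, so the charges cover it up to $r$. The first bound follows from (3). The second holds since $x,r\le c/\rho$. The third is affine in $x$, and by (3) it holds at $x=0$ and at $x=c$.

(ii) $x>c/\rho$. Charge

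$$g_i=\begin{cases}w(s_i)-(c-\rho r)&\text{if $i$ is accepted,}\\[2pt] r+\dfrac a{1-a}(c-\rho r)&\text{if $i$ is rejected.}\end{cases}$$

At most a fraction $a$ of the class is accepted, so the charges cover its cost. An accepted item has $g_i\le\rho r$ and $g_i\le w(s_i)$. A rejected item has $g_i\le\rho r$ by (3), and $g_i\le c/\rho$ because $a/(1-a)\le1/\rho$. In both cases $g_i\le x$, which gives the third bound.

It remains to sum the losses in case (i). For fixed $\hat s$ and $\hat c$, the values $\hat r<\hat c/\rho$ sum to $O(\hat s/\delta)$. Each $\hat s$ occurs with $O(1/\delta)$ values of $\hat c$, and all values of $\hat s$ sum to $O(1/\delta)$. $\square$

### 2.3 Analysis

We now bound the charge of one bin. The difficulty is that the items may no longer fit after being enlarged by $1+\delta$, and their prices may then jump.

**Lemma 5.** *Consider items of total size at most 1, with caps $c_i=c(s_i)$, and a price function $w$. Suppose that*

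*(a) $g_i\le\max\{w(s_i),c_i/\rho\}$ for all $i$, and*

*(b) $g_i\le(1-\lambda)y_i+\lambda c_i$ whenever $s_i\le1/2$, where $y_i=w((1+\delta)s_i)$.*

*Then $\sum_i g_i\le\rho+2\delta$.*

*Proof.* From (a) and $w(s_i)\le c_i$ we get

$$g_i\le(1-1/\rho)\,w(s_i)+c_i/\rho\le c_i.\tag{4}$$

If no size exceeds $1/2$, the caps sum to at most $3/2$ by (1). Then (4) gives a total of at most $1+1/(2\rho)=\rho$.

So let item 0 have size above $1/2$, and let $T$ be the set of the other items. Its total size is less than $1/2$. Call an item of $T$ *medium* if its size exceeds $1/3$, and write $c(\cdot)$ for the total cap of a set. If there is no medium item, then $c(T)\le2/3$ by (1). Otherwise there is exactly one. The rest of $T$ then has total size less than $1/6$ and total cap at most $7/36$, so $c(T)\le25/36$. By (a), one of the following cases holds.

(i) $g_0\le1/\rho$. Two copies of $T$ fit in a bin, so $w(T)\le1/2$. If there is no medium item, (4) bounds the total by

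$$\frac1\rho+\frac12\Bigl(1-\frac1\rho\Bigr)+\frac2{3\rho}<1.355.$$

Now let $m$ be the medium item. If $g_m\le1/(2\rho)$, the total is at most $3/(2\rho)+7/36<1.3$. Otherwise $g_m\le w(s_m)$. For $i\in T-m$, the bounds (b), $g_i\le c_i$ and $\lambda<1/2$ give $g_i\le(y_i+c_i)/2$. Two copies of $m$ fit in a bin with the enlarged items of $T-m$, so $2w(s_m)+\sum_{i\in T-m}y_i\le1$. The total is thus at most $1/\rho+1/2+7/72<1.33$.

(ii) $g_0\le w(s_0)$. Let $E=\{i\in T:g_i>w(s_i)\}$, sorted by non-decreasing size. Let $E_0$ be its longest prefix of total size at most $\delta$. The charges in $E_0$ sum to at most $2\delta$. If $E=E_0$, the total is therefore at most $1+2\delta$.

Otherwise let $u$ be the next item of $E$, and let $E_1$ consist of the items after $u$. Deleting $E_0$ and $u$ frees more than $\delta$ of space, which suffices to enlarge $E_1$. Hence

$$w(s_0)+w(T-E)+\sum_{i\in E_1}y_i\le1.$$

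Applying (a) to $u$ and (b) to $E_1$, we obtain

$$\sum_i g_i\le1+2\delta+\Delta,\qquad\text{where }\ \Delta=c_u/\rho+\lambda\,c(E_1).$$

If $E_1$ is empty, then $\Delta\le1/(2\rho)=\rho-1$. Otherwise $T$ contains another item at least as large as $u$, so $s_u<1/4$. We use $\Delta\le\lambda\,c(T)+(1/\rho-\lambda)c_u$. Without a medium item, $c(T)\le2/3$ and $c_u\le1/4$, so $\Delta<0.360$. With a medium item, $c(T)\le25/36$ and $c_u\le1/6$, so $\Delta<0.346$. Both values are below $\rho-1=0.366\ldots$ $\square$

**Theorem 1.** *The best asymptotic ratio of deterministic selection algorithms is $(1+\sqrt3)/2$.*

*Proof.* The lower bound is Lemma 1. For the upper bound, apply Lemma 2 to $L_p$, and then Lemma 4 to the resulting price function. Fix an optimal solution. An item that it rejects has charge at most $(1+\delta)\rho r_i$. In each of its bins, the numbers $g_i/(1+\delta)$ satisfy the hypotheses of Lemma 5. Therefore

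$$A(L)\le(1+2\delta)(1+\delta)(\rho+2\delta)\,OPT(L)+O(\delta^{-3}),$$

and we let $\delta$ tend to 0. $\square$

Replacing the optimal packing by an APTAS, as in [4], costs only another factor $1+\epsilon$.

## 3 Randomization and revisions

The function $\kappa(\rho)$ is decreasing. Hence for $h>0$ the equation $\rho-1=h\,\kappa(\rho)$ has only one solution. Substitution shows that it is

$$\phi(h)=1+\frac h{1+2\sqrt h}.$$

In particular, $\phi(1/2)=(1+\sqrt2)/2$.

### 3.1 Randomized selection

We use the bound of Lee and Lee [14]: the caps of items that fit in one bin sum to at most $\Pi_\infty=1.69103\ldots$

**Theorem 2.** *The best asymptotic ratio of randomized selection algorithms is at least $136/111>1.225$ and at most $\phi(\Pi_\infty-1)<1.26$.*

*Proof.* For the lower bound, present three batches of $N$ items. Their sizes exceed $1/7$, $1/3$ and $1/2$ by $1/200$, and their rejection costs are $1/16$, $1/4$ and $1$. Let $z_1N$ and $z_2N$ be the expected rejection costs paid in the first two batches. After the three batches the optimum is at most $N/16$, $5N/16$ and $N$, respectively. So a guarantee $\rho\,OPT+C$ implies, up to terms $O(1/N)$,

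$$\frac{1-16z_1}6+z_1\le\frac\rho{16},\qquad \frac{1-4z_2}2+z_1+z_2\le\frac{5\rho}{16},\qquad 1+z_1+z_2\le\rho.$$

The first two inequalities give $z_1\ge1/10-3\rho/80$ and $z_2\ge1/2+z_1-5\rho/16$. The third then gives $\rho\ge136/111$.

For the upper bound, let $\rho=\phi(\Pi_\infty-1)$. Accept the items independently, item $i$ with probability $a_i=\alpha(c(s_i),r_i)$. Given a price function $w$, charge item $i$ the amount $a_iw(s_i)+(1-a_i)r_i$. By Lemma 3 this is at most $\rho r_i$, and the charges in one bin sum to at most $1-\kappa+\kappa\Pi_\infty=\rho$. Thus, for every $w$,

$$\sum_i\bigl(a_iw(s_i)+(1-a_i)r_i\bigr)\le\rho\,OPT(L).\tag{5}$$

The price function of Lemma 2 depends on the random choices, so we need a uniform deviation bound. Let $X_i$ indicate that item $i$ is accepted. Sort the items with sizes in $(2^{-j-1},2^{-j}]$ by non-increasing size, and let $m_j$ be the sum of their $a_i$. By Doob's inequality, the largest absolute prefix sum of their deviations $X_i-a_i$ has expectation at most $2\sqrt{m_j}$. Their prices are non-increasing and at most $2^{1-j}$. Summation by parts and the Cauchy–Schwarz inequality give

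$$\mathbb E\sup_w\sum_i(X_i-a_i)w(s_i)\le4\sum_{j\ge0}2^{-j}\sqrt{m_j}\le8\Bigl(\sum_i a_is_i\Bigr)^{1/2}.$$

By (5) with $w(s)=s$, this is $O(\sqrt{OPT(L)})$. Now Lemma 2 and (5) give $A(L)\le(1+2\delta)\rho\,OPT(L)+O(\sqrt{OPT(L)}+\delta^{-2})$ for every $\delta$. $\square$

### 3.2 Revising earlier decisions

Here we borrow two ideas from bin packing with limited repacking [2, 11]. An adversary can start with items so tiny that moving a few of them changes nothing. An algorithm can treat tiny items obliviously and re-optimize the others periodically.

**Lemma 6.** *For every $k$, every randomized algorithm with $k$ revisions has asymptotic ratio at least $\phi(1/2)$.*

*Proof.* Suppose that $A(L)\le\rho\,OPT(L)+C$ for all $L$, where $\rho>1$. Let $t$ give equality in (2), let $h=1/2$, and fix an integer $M\ge2$. Present $N(M-1)$ items of size $h/M$ and rejection cost $th/M$. Let $v$ be their total size, and let $z$ be the expected value of $p(L_r)$ at this point. The expected accepted size is $v-z/t$, so $v-z/t+z\le\rho tv+C$. By (2), $z\ge\kappa v-O(1)$.

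Next present $N$ items of size $1-h+h/M$ and rejection cost 1. The whole list fits in $N$ bins. The algorithm pays at least 1 for each new item, and its revisions recover at most $kNh/M$ of $z$. Letting first $N$ and then $M$ grow, we get $\rho\ge1+h\kappa(\rho)$, that is, $\rho\ge\phi(h)$. $\square$

For the matching algorithm let $\rho=\phi(1/2)$, so that $1+\kappa/2=\rho$. We reject for good every item with $r_i<\delta s_i$. Forcing an optimal solution to do the same raises its cost by a factor of at most $1+\delta$. We may therefore assume that there are no such items. The total size is then at most $OPT(L)/\delta$.

Call an item *tiny* if its size is at most $\delta$, and *large* otherwise. Tiny items are treated by the algorithm of Section 2.2, with the new $\rho$ and with $a=\alpha(\hat c,\hat r)$, and are never revised. For a set $S$ of large items, let $L_S$ consist of $S$ and the accepted tiny items, and put

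$$F(S)=\sup_w w(L_S)+p(L-L_S).$$

By Lemma 2, accepting exactly $L_S$ costs at most $(1+2\delta)F(S)+O(\delta^{-2})$.

**Lemma 7.** *$\min_S F(S)\le(\rho+O(\delta))\,OPT(L)+O(\delta^{-3})$.*

*Proof.* Let $S$ be the set of large items packed by an optimal solution, and fix $w$. Charge a large item $w(s_i)$ if it is in $S$, and $r_i$ otherwise. Charge a tiny item $ax_i+(1-a)\hat r_i$, with $x_i$ as in Lemma 4. As in case (i) of that lemma, the charges cover $w(L_S)+p(L-L_S)$ up to $O(\delta^{-3})$. By Lemma 3, an item rejected by the optimal solution has charge at most $(1+\delta)\rho r_i$.

Consider an optimal bin. Let $W$ be the price of its large items, $\sigma$ the size of its tiny items, and $X$ the sum of their values $x_i$. After deleting tiny items of total size at most $2\delta$, the other tiny items can be enlarged by $1+\delta$. Hence $W+X\le1+O(\delta)$. Also $W+\sigma\le3/2$, because either $\sigma\le1/2$ or two copies of the large items fit in a bin. By (1), a tiny item has $\hat c_i\le(1+\delta)^2s_i$. So Lemma 3 bounds the charge of the bin by

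$$(1-\kappa)(W+X)+\kappa(W+\sigma)+O(\delta)\le1+\kappa/2+O(\delta).\qquad\square$$

**Lemma 8.** *A set $S$ of large items can be turned into any other such set $S'$ by moving one item at a time, each at most once, so that $F$ never exceeds $(1+\delta)\max\{F(S),F(S')\}+O(1/\delta)$.*

*Proof.* Deal the items of $S-S'$, in order of size, cyclically into $1/\delta$ groups $D_j$. Deal $S'-S$ in the same way into groups $I_j$. For every price function, $w(D_j)$ is within 1 of $\delta\,w(S-S')$, and $w(I_j)$ is within 1 of $\delta\,w(S'-S)$. Renumber the groups so that $p(D_j)$ is non-decreasing and $p(I_j)$ is non-increasing in $j$.

In round $j$ we insert $I_j$ and then delete $D_j$. After $j$ rounds,

$$F\le(1-j\delta)F(S)+j\delta F(S')+2j.$$

Within a round, the current set is the set at its beginning or its end, plus part of one group. This adds at most $\delta\max\{F(S),F(S')\}+1$ to $F$. $\square$

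**Theorem 3.** *For deterministic and for randomized algorithms, the best asymptotic ratio with $k$ revisions is at least $(1+\sqrt2)/2$ and tends to this value as $k\to\infty$.*

*Proof.* By Lemma 6, it suffices to complete the deterministic algorithm above. Large items are accepted on arrival. We divide the input into non-empty phases. A phase that starts when the total size is $V$ ends as soon as the total size has grown by at least $\delta^2V$.

At the start of a phase we compute a set $S'$ that minimizes $F$ for the current list. During the phase we move the old large items to $S'$ as in Lemma 8, making $k=\delta^{-3}$ moves per arrival. There are at most $V/\delta$ old large items, and a complete phase has at least $\delta^2V$ arrivals. So all moves are done by the end of the phase.

An arriving item adds at most $2s_i$ to $F$, since its price is at most $2s_i$ and it is rejected only if $r_i<\hat c_i\le2s_i$. The arrivals of one phase thus add at most $2(\delta^2V+1)\le2\delta\,OPT(L)+2$. The optimum does not decrease as items arrive. By Lemma 7, both the current set and the new target therefore have

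$$F\le(\rho+O(\delta))\,OPT(L)+O(\delta^{-3})$$

at the start of every phase. By Lemma 8, a bound of the same form holds throughout the phase. $\square$

## 4 Tight bounds for the absolute ratio

We return to algorithms without revisions. Deciding when to open the first bin is a ski rental problem [13]. We make it harder by letting the sizes double, so that the latest item is larger than all earlier items together.

**Lemma 9.** *The absolute ratio $\rho$ of a selection algorithm is at least $1/(1-\Omega)$. If the algorithm is deterministic, it is at least $(3+\sqrt5)/2$.*

*Proof.* Assume that $\rho$ is finite. Let $m$ be large and $n=m^2+m$. For $1\le j\le n$, item $j$ has size $s_j=2^{j-n-2}$ and rejection cost $1/m$. Let $q_j$ be the probability that it is accepted, and let $Z_j=\sum_{i\le j}(1-q_i)/m$. Ending the list after item $j$ shows that

$$Z_j+q_j\le\rho j/m.\tag{6}$$

Alternatively, follow item $j$ by one last item of size $1-\sum_{i<j}s_i$ and rejection cost 1. Then $OPT\le1+1/m$, since we can reject item $j$ alone. The last item does not fit with item $j$, so the algorithm pays at least $Z_j+1+q_j$. Hence

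$$Z_j+q_j\le D,\qquad\text{where } D=\rho-1+\rho/m.\tag{7}$$

By (7), a deterministic algorithm accepts some item. Let $j$ be the first one and put $x=j/m$. Then (6) and (7) give $(\rho-1)x\ge1-1/m$ and $x\le\rho-2+O(1/m)$. In the limit $(\rho-1)(\rho-2)\ge1$, so $\rho\ge(3+\sqrt5)/2$.

For a randomized algorithm, fix $j\le m$. By (7), every $i>j$ has $1-q_i\ge Z_j+1-D$. There are at least $m^2$ such indices and $Z_n\le D$, so

$$Z_j\le D-1+D/m=\rho-2+O(1/m).\tag{8}$$

On the other hand, put $Y_j=\rho j/m-Z_j+\rho-1$. By (6), $Y_j-Y_{j-1}=(\rho-1+q_j)/m\le Y_j/m$. Hence $Y_j\le(\rho-1)(1-1/m)^{-j}$. Take $j=\lfloor\Omega m\rfloor$, use (8), and let $m$ grow. We get

$$\rho\Omega+1\le(\rho-1)e^\Omega=(\rho-1)/\Omega,$$

which is equivalent to $\rho\ge1/(1-\Omega)$. $\square$

The deterministic upper bound in the next theorem is due to Dósa and He [6]. We give one proof for both cases.

**Theorem 4.** *The best absolute ratio is $(3+\sqrt5)/2$ for deterministic algorithms and $1/(1-\Omega)$ for randomized algorithms. This holds both for selection algorithms and for algorithms that must pack each accepted item on arrival.*

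*Proof.* By Lemma 9, it suffices to give algorithms that pack on arrival. Reject every item with $r_i\le s_i$, and let $R$ be the total cost of these items. Call the other items *dense*, and let $S$ and $T$ be their total size and total rejection cost. Choose a threshold $\tau$. Reject dense items while their total cost, including the current item, is at most $\tau$. From then on, pack all dense items by First Fit.

Put $H=T$ if $T\le\tau$, and $H=\tau+1$ otherwise. If $b$ bins are used, the cost is at most $H+\max\{b-1,0\}+R$. We choose $\tau$ so that

$$\mathbb E H\le\min\{\rho T,\ \rho-1\}.$$

For $\rho=(3+\sqrt5)/2$, take $\tau=(\sqrt5-1)/2$, which satisfies $\tau+1=\rho\tau=\rho-1$. For $\rho=1/(1-\Omega)$, draw $\tau$ with density $(\rho-1)e^t$ on $[0,\Omega]$. Integration gives $\mathbb EH=\rho\min\{T,\Omega\}$, and $\rho\Omega=\rho-1$.

If $OPT<1$, then $OPT=T+R$ and $S\le T<1$. So $b\le1$, and the expected cost is at most $\rho T+R\le\rho\,OPT$.

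If $OPT\ge1$, we use $S+R\le OPT$ and the fact that First Fit has $b\le1$ or $b<2S$. In both cases $\max\{b-1,0\}+R\le2\,OPT-1$. The expected cost is at most $\rho-2+2\,OPT\le\rho\,OPT$. $\square$

## 5 Bounds for variable-sized bin packing with rejection

The scheme of [4] also covers bins of several sizes, where a bin costs its size. Fix a finite set $B$ of bin sizes whose largest element is 1. Let $b_2$ be the second largest size, or 0 if there is none.

**Theorem 5.** *Let $h=1-\max\{1/2,b_2\}$. For every $k$, every randomized algorithm with $k$ revisions has asymptotic ratio at least $1+h/(1+2\sqrt h)>1$. Without revisions, the best asymptotic ratio is at most $(1+\sqrt3)/2$ for deterministic algorithms and less than $1.26$ for randomized algorithms.*

*Proof.* For the lower bound, repeat the proof of Lemma 6 with this value of $h$. A packing still costs at least the total size packed. Each item of size $1-h+h/M$ still needs a unit bin, and no two of them share one.

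For the upper bounds, a price function must now sum to at most $b$ over every multiset that fits in a bin of size $b\in B$. The cap becomes

$$c_B(s)=\min_{b\in B,\ b\ge s}\ \frac{b}{\lfloor b/s\rfloor}.$$

The earlier proofs carry over for the following reasons.

- Lemma 2 holds with an additive constant depending on $B$. With $b_0=\min B$, group the $m$ items larger than $\delta b_0$ into groups of $\lceil\delta^2b_0m\rceil$ items, and let First Fit open unit bins.
- Lemmas 3 and 4 and the deviation bound of Theorem 2 use only that $w$ is monotone, that $w\le c_B$, and that $s\le c_B(s)\le2s$. The function $w(s)=s$ is still a price function.
- For $b\in B$, the function $t\mapsto w(bt)/b$ is a price function for unit bins, and $c_B(s)/b\le c(s/b)$ for $s\le b$. After dividing sizes and charges by $b$, Lemma 5 and the bound $\Pi_\infty$ therefore apply to an optimal bin of size $b$.

Summing the charges as in Theorems 1 and 2 completes the proof. $\square$

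## 6 Concluding remarks

We have shown that choosing the rejected list online costs a constant factor even when the packing is optimal, and for unit bins we have found this factor in five of the six cases in the table. We did not determine the best asymptotic ratio of randomized algorithms without revisions. By Theorem 2, it lies strictly between $(1+\sqrt2)/2$ and $(1+\sqrt3)/2$. The exact ratios for a general set of bin sizes also remain open.
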